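\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\dom{{\rm dom\,}}
\def\la{\langle}
\def\ra{\rangle}
\def\Def{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\refLE}[1]{\stackrel{\eqref{#1}}{\leq}}
\newcommand{\refGE}[1]{\stackrel{\eqref{#1}}{\geq}}

\title{\textbf{A Short Proof of the Global Rate of Newton Method
with Gradient Regularization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Doikov and Nesterov on
the global rate $O(k^{-2})$ of the Newton method with gradient regularization.
We keep their setting (composite objective, arbitrary norm, Bregman distance)
and all their constants. One two-sided inequality controls both the length of
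a step and the decrease of the objective. It follows that an explicit potential
grows by at least one at every iteration, and this is the theorem. The same
argument replaces their two-stage analysis of the subgradient norm by a single
summation, with a slightly better bound.
\end{abstract}

\section{Introduction}

The Newton method needs a safeguard in order to converge globally. For a convex
function $f$ whose Hessian is Lipschitz continuous with constant $L_2$, the
Cubic Regularization \cite{NP} ensures the rate $O(k^{-2})$, at the price of a
nonlinear subproblem. Mishchenko \cite{M} and, independently, Doikov and
Nesterov \cite{DN} obtained the same rate for explicit iterations of the form
$$
x_{k+1} \; = \; x_k - \bigl(\nabla^2 f(x_k) + A_k I\bigr)^{-1}\nabla f(x_k),
\qquad A_k \; \propto \; \sqrt{L_2\|\nabla f(x_k)\|}.
$$
The result of \cite{DN} also covers composite objectives and arbitrary norms.

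Let $F_k$ be the functional residual and $g_k$ the norm of the (sub)gradient at
$x_k$. One step of the method ensures, for some $\kappa>0$, that
\begin{equation}\label{eq-Intro}
F_k - F_{k+1} \; \geq \; \kappa\, g_{k+1}^2 / g_k^{1/2}.
\end{equation}
The difficulty is that this inequality promises very little when
$g_{k+1}\ll g_k$. We know of three ways to deal with it.

In \cite{M}, the iterations are divided into two classes according to the ratio
$g_{k+1}/g_k$. One then solves a recurrence along a subsequence, bounds the
growth of $g_k$, and considers two cases, depending on which class is larger.

In \cite{DN}, the estimates for all steps are summed, the sum is bounded by the
inequality between arithmetic and geometric means, and the resulting $k$th root
is linearized. This technique remains in use (see, e.g., \cite{DK}). For the
norm of the subgradient, the run is also cut into two stages, whose estimates
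are multiplied.

Recently, Bergou, Kissami, Takeda and Richt\'arik \cite[Theorem 2.11]{BKTR}
treated smooth Euclidean problems by a Lyapunov function, which for exact
Hessians is $F_k+\eta g_k^{3/2}$. They choose $\eta$ by Young's inequality,
bound this function by a multiple of $g_k$, and solve the resulting recurrence.
Their estimate has no logarithm. However, its constant depends on the initial
residual and gradient, and this dependence disappears only in the limit.

In this paper, we show that, for an explicit constant $C$, the potential
$$
\Phi_k \; = \; C F_k^{-1/2} - \ln\bigl(F_k\, g_k^{1/2}\bigr)
$$
grows by at least one at \emph{every} iteration. The main estimate of
\cite[Theorem 2]{DN} is then read off from $\Phi_k\geq\Phi_0+k$. There are no
cases, no averaging over the run, and no auxiliary parameter to choose.

We also shorten the way to \eqref{eq-Intro}. In \cite{DN}, it takes three
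lemmas and a corollary, based on the relative strong convexity of the
regularized model and on two estimates of its optimal value. We never evaluate
the model, and use only the subgradient inequalities at the two ends of the
step.

Several ingredients are borrowed. Our treatment of one step merges two
Euclidean arguments, \cite[Lemma 3]{M} and \cite[Lemma 1]{DMN}, and carries
them over to Bregman distances. The bound for the new subgradient is derived as
in \cite{DN}, and the product $F_k g_k^{1/2}$ already appears there, inside the
geometric mean. No result of these papers is used without proof.

\vspace{1ex}\noindent
{\bf Contents.}
Section~\ref{sc-Step} analyzes one step, and Section~\ref{sc-Rate} proves the
main theorem. Together they give Theorems 1 and 2 of \cite{DN}.
Section~\ref{sc-Grad}, which is not needed for the main theorem, applies the
same argument to the norm of the subgradient and sharpens Theorem 5 of
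\cite{DN}.

\vspace{1ex}\noindent
{\bf Notation.}
The setting is that of \cite{DN}. Let $\E$ be a finite-dimensional real space
with an arbitrary norm $\|\cdot\|$, and let $\|\cdot\|_*$ be the dual norm.
Consider the problem
$$
F^* \; = \; \min_{x\in\dom\psi}\bigl[\,F(x) \Def f(x)+\psi(x)\,\bigr],
$$
with a solution $x^*$. Here $\psi$ is proper, closed and convex, and $f$ is
convex and twice continuously differentiable, so that
$\partial F(x)=\nabla f(x)+\partial\psi(x)$. As in \cite{DN}, Lipschitz
continuity of the Hessian enters only through the standard Taylor bounds
(see \cite[Lemma 1]{NP}): for $x,\,x+h\in\dom\psi$,
\begin{gather}
\|\nabla f(x+h)-\nabla f(x)-\nabla^2 f(x)h\|_* \;\leq\; \tfrac{L_2}{2}\|h\|^2,
\label{eq-GLip}\\
f(x+h)\;\leq\; f(x)+\la\nabla f(x),h\ra+\tfrac12\la\nabla^2 f(x)h,h\ra
+\tfrac{L_2}{6}\|h\|^3. \label{eq-FLip}
\end{gather}
The scaling function $d$ is strongly convex with parameter $\sigma\in(0,1]$,
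and its gradient is Lipschitz continuous with constant one. Thus, for
$x,y\in\dom\psi$,
\begin{equation}\label{eq-D}
\begin{array}{rcl}
\la\nabla d(y)-\nabla d(x),y-x\ra & \geq & \sigma\|y-x\|^2,\\[1ex]
\|\nabla d(y)-\nabla d(x)\|_* & \leq & \|y-x\|.
\end{array}
\end{equation}
Its Bregman distance is $\rho(x,y)=d(y)-d(x)-\la\nabla d(x),y-x\ra$. The method
has one parameter $H>0$, and we put
$$
c \;\Def\; \frac1\sigma+\frac{3L_2}{2H}, \qquad
\kappa \;\Def\; \frac{1}{2c^2}\sqrt{\frac3H}.
$$

\section{One regularized step}\label{sc-Step}

Fix $x\in\dom\psi$ and $F'(x)\in\partial F(x)$ with $g=\|F'(x)\|_*>0$. Put
$\lambda=\sqrt{Hg/3}$. The step of \cite{DN} goes to the point
\begin{equation}\label{def-T}
\begin{split}
T \;=\; \argmin_{y\in\dom\psi}\Bigl[\,&\la\nabla f(x),y-x\ra
+\tfrac12\la\nabla^2 f(x)(y-x),y-x\ra\\
&+\tfrac{\lambda}{\sigma}\rho(x,y)+\psi(y)\,\Bigr].
\end{split}
\end{equation}
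Denote $h=T-x$, $r=\|h\|$, and
$v=\frac{\lambda}{\sigma}(\nabla d(T)-\nabla d(x))$. By \eqref{eq-D},
\begin{equation}\label{eq-V}
\la v,h\ra\;\geq\;\lambda r^2, \qquad \|v\|_*\;\leq\;\tfrac{1}{\sigma}\lambda r.
\end{equation}
The optimality condition for \eqref{def-T} is
$$
\psi'(T)\;\Def\;-\nabla f(x)-\nabla^2 f(x)h-v\;\in\;\partial\psi(T).
$$
It provides a subgradient of the objective at the new point:
\begin{equation}\label{def-Sub}
F'(T)\;\Def\;\nabla f(T)-\nabla f(x)-\nabla^2 f(x)h-v\;\in\;\partial F(T).
\end{equation}

\begin{theorem}\label{th-Step}
Assume that
\begin{equation}\label{eq-Up}
f(T)\;\leq\; f(x)+\la\nabla f(x),h\ra+\tfrac12\la\nabla^2 f(x)h,h\ra
+\tfrac{H}{6}r^3,
\end{equation}
which by \eqref{eq-FLip} is true whenever $H\geq L_2$. Then
\begin{equation}\label{eq-Step}
F(x)-F(T)\;\geq\;\kappa\,\frac{\|F'(T)\|_*^2}{\|F'(x)\|_*^{1/2}}.
\end{equation}
\end{theorem}

\begin{proof}
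Let $\Delta=\psi(x)-\psi(T)-\la\nabla f(x),h\ra$. The subgradient inequalities
for $\psi$ at $T$ and at $x$ bound this quantity from the two sides:
\begin{equation}\label{eq-Two}
\la\nabla^2 f(x)h,h\ra+\la v,h\ra\;\leq\;\Delta\;\leq\;-\la F'(x),h\ra.
\end{equation}
Since $\nabla^2 f(x)\succeq0$, the outer terms and \eqref{eq-V} give
$\lambda r^2\leq gr$. Thus $r\leq g/\lambda=3\lambda/H$, and therefore
\begin{align*}
F(x)-F(T) &\;\refGE{eq-Up}\;
\Delta-\tfrac12\la\nabla^2 f(x)h,h\ra-\tfrac H6r^3
\;\refGE{eq-Two}\;\lambda r^2-\tfrac H6r^3\;\geq\;\tfrac12\lambda r^2,\\
\|F'(T)\|_* &\;\refLE{eq-GLip}\;\tfrac{L_2}{2}r^2+\|v\|_*
\;\refLE{eq-V}\;c\lambda r.
\end{align*}
Hence $F(x)-F(T)\geq\|F'(T)\|_*^2/(2c^2\lambda)$, which is \eqref{eq-Step}.
\end{proof}

\section{Global rate of the minimization process}\label{sc-Rate}

The method of \cite{DN} repeats this step.
\begin{equation}\label{met}
\begin{array}{|l|}
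\hline\\[-1.5ex]
\mbox{{\bf Input:} $H>0$ with $H\geq L_2$, $\;x_0\in\dom\psi$,
$\;F'(x_0)\in\partial F(x_0)$.}\\[1ex]
\mbox{{\bf Iteration $k\geq0$.} If $F'(x_k)=0$, stop. Otherwise, for $x=x_k$,}\\[1ex]
\mbox{compute $x_{k+1}=T$ by \eqref{def-T} and $F'(x_{k+1})$ by \eqref{def-Sub}.}\\[1ex]
\hline
\end{array}
\end{equation}
Assume that the initial level set is bounded, and let $D>0$ be such that
$\|x-x^*\|\leq D$ whenever $F(x)\leq F(x_0)$. Denote $F_k=F(x_k)-F^*$ and
$g_k=\|F'(x_k)\|_*$. By Theorem~\ref{th-Step}, the values $F_k$ do not increase.
So, by convexity,
\begin{equation}\label{eq-Conv}
F_k\;\leq\;\la F'(x_k),x_k-x^*\ra\;\leq\;Dg_k.
\end{equation}
In particular, as long as $F_k>0$, we can define
$$
\Phi_k\;\Def\;\frac{C}{F_k^{1/2}}-\ln\bigl(F_k\,g_k^{1/2}\bigr),
\qquad C\;\Def\;\frac{2D^{3/2}}{\kappa}\;=\;4c^2\sqrt{\frac{HD^3}{3}}.
$$

\begin{theorem}\label{th-Rate}
Let $F_k\geq\epsilon>0$ at some iteration $k\geq0$ of method \eqref{met}. Then
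$\Phi_{i+1}\geq\Phi_i+1$ for $0\leq i<k$, and
\begin{equation}\label{eq-Rate}
\frac{1}{F_k^{1/2}}\;\geq\;\frac{1}{F_0^{1/2}}
+\frac{1}{4c^2}\sqrt{\frac{3}{HD^3}}
\left(k-\ln\frac{F_0\,g_0^{1/2}D^{1/2}}{\epsilon^{3/2}}\right).
\end{equation}
\end{theorem}

\begin{proof}
For $0\leq i<k$, we have
$$
t\;\Def\;\frac{F_{i+1}\,g_{i+1}^{1/2}}{F_i\,g_i^{1/2}}
\;\refLE{eq-Conv}\;\frac{D^{3/2}g_{i+1}^2}{F_iF_{i+1}^{1/2}g_i^{1/2}}
\;\refLE{eq-Step}\;C\,\frac{F_i-F_{i+1}}{2F_iF_{i+1}^{1/2}}
\;\leq\;\frac{C}{F_{i+1}^{1/2}}-\frac{C}{F_i^{1/2}},
$$
where the last step is $a-b\leq2\sqrt a\,(\sqrt a-\sqrt b)$. Therefore,
$$
\Phi_{i+1}-\Phi_i\;\geq\;t-\ln t\;\geq\;1.
$$
Thus $\Phi_k\geq\Phi_0+k$. Since $F_kg_k^{1/2}\geq\epsilon^{3/2}D^{-1/2}$ by
\eqref{eq-Conv}, we get \eqref{eq-Rate}.
\end{proof}

Inequality \eqref{eq-Rate} is exactly the estimate of \cite[Theorem 2]{DN}, so
the proof of the main theorem is complete. The rate can also be written
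explicitly.

\begin{corollary}
For $k\geq1$, we have $F_k\leq\max\{4C^2k^{-2},\;Dg_0\,e^{-k/3}\}$.
\end{corollary}

\begin{proof}
If $F_k>0$, then \eqref{eq-Rate} with $\epsilon=F_k$, together with
$F_0\leq Dg_0$, gives $k\leq CF_k^{-1/2}+\frac32\ln\frac{Dg_0}{F_k}$. One of the
two terms is at least $k/2$.
\end{proof}

\begin{remark}
The scaling function was used only through \eqref{eq-V}. Hence it may change
from one iteration to the next, provided that \eqref{eq-D} holds with the same
$\sigma$.
\end{remark}

\section{Rate for the norm of the subgradient}\label{sc-Grad}

The first term of $\Phi_k$ equals
$\frac1\kappa\int_{F_k}^{\infty}(s/D)^{-3/2}ds$, where $s/D$ is the lower bound
\eqref{eq-Conv} for the norm of the subgradient at residual $s$. As long as
$g_k\geq\delta$, we can insert the better bound $\max\{\delta,s/D\}$ instead.
Integrating a negative power of such a bound is a familiar device from the
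theory of Kurdyka--{\L}ojasiewicz inequalities (see, e.g., \cite{BNPS}).

\begin{theorem}\label{th-Grad}
Let the iterates of method \eqref{met} satisfy $g_k\geq\delta>0$ for
$0\leq k\leq N$. Then
\begin{equation}\label{eq-Grad}
N\;\leq\;2c^2\sqrt{\frac{3HD^2}{\delta}}+\frac32\ln\frac{g_0}{\delta}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\omega(s)=\max\{\delta,s/D\}$ and $w_k=\omega(F_k)$. The sequence $w_k$
does not increase, and $\delta\leq w_k\leq g_k$ for $k\leq N$. Fix $k<N$. On
$[F_{k+1},F_k]$, the convex function $\omega$ lies below its chord. Replacing it
by the chord and integrating, we get
\begin{align*}
\frac1\kappa\int_{F_{k+1}}^{F_k}\frac{ds}{\omega(s)^{3/2}}
&\;\geq\;\frac{2(F_k-F_{k+1})}
{\kappa\,w_k^{1/2}w_{k+1}^{1/2}\bigl(w_k^{1/2}+w_{k+1}^{1/2}\bigr)}
\;\geq\;\frac{F_k-F_{k+1}}{\kappa\,w_kw_{k+1}^{1/2}}\\
&\;\refGE{eq-Step}\;\frac{w_{k+1}\,g_{k+1}^{1/2}}{w_k\,g_k^{1/2}}
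\;\geq\;1+\ln\frac{w_{k+1}\,g_{k+1}^{1/2}}{w_k\,g_k^{1/2}}.
\end{align*}
Sum these inequalities over $0\leq k<N$. The integral of $\omega^{-3/2}$ is
$D\delta^{-1/2}$ over $[0,D\delta]$, and $2D\delta^{-1/2}$ over
$[D\delta,\infty)$. Hence
$$
N\;\leq\;\frac{3D}{\kappa\,\delta^{1/2}}
+\ln\frac{w_0\,g_0^{1/2}}{w_N\,g_N^{1/2}}
\;\leq\;\frac{3D}{\kappa\,\delta^{1/2}}+\frac32\ln\frac{g_0}{\delta}.
$$
It remains to note that $3/\kappa=2c^2\sqrt{3H}$.
\end{proof}

\begin{remark}
In \cite[Theorem 5]{DN}, the right-hand side of \eqref{eq-Grad} has the
additional term $\ln c\geq0$, and $N$ is assumed to be a multiple of three.
\end{remark}

\begin{thebibliography}{9}

\bibitem{BKTR}
E.~H. Bergou, I.~Kissami, A.~Takeda, and P.~Richt\'arik.
Regularized Newton method with compressed Hessians and a global $O(k^{-2})$
convergence rate. arXiv:2612.38597, 2026.

\bibitem{BNPS}
J.~Bolte, T.~P. Nguyen, J.~Peypouquet, and B.~W. Suter.
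From error bounds to the complexity of first-order descent methods for convex
functions. \emph{Mathematical Programming}, 165:471--507, 2017.

\bibitem{DK}
N.~Doikov and A.~Koloskova.
On optimization complexity of second-order certified unlearning.
arXiv:2607.20192, 2026.

\bibitem{DMN}
N.~Doikov, K.~Mishchenko, and Yu.~Nesterov.
Super-universal regularized Newton method.
\emph{SIAM Journal on Optimization}, 34, 2024.
Numbering follows arXiv:2208.05888.

\bibitem{DN}
N.~Doikov and Yu.~Nesterov.
Gradient regularization of Newton method with Bregman distances.
\emph{Mathematical Programming}, 204:1--25, 2024.
Numbering follows arXiv:2112.02952 (December 2021).

\bibitem{M}
K.~Mishchenko.
Regularized Newton method with global $O(1/k^2)$ convergence.
\emph{SIAM Journal on Optimization}, 33, 2023.
Numbering follows arXiv:2112.02089.

\bibitem{NP}
Yu.~Nesterov and B.~T. Polyak.
Cubic regularization of Newton method and its global performance.
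\emph{Mathematical Programming}, 108(1):177--205, 2006.

\end{thebibliography}

\end{document}
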